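# Optimal Newton-Based Methods for Bilevel Optimization with Nonunique Lower-Level Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Hessian complexity of smooth bilevel problems whose lower level satisfies only the Polyak–Łojasiewicz (PL) condition. The lower-level objective may be nonconvex, and its solutions may form a curved manifold. For condition number $\kappa$ and accuracy $\epsilon\lesssim\kappa^{-1/2}$, the number of gradient and Hessian evaluations that deterministic methods need to find an $\epsilon$-KKT point is
$$\Theta\big(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3}\big),$$
up to a factor $\log\log(\kappa/\epsilon)$. The upper bound is attained by a method that takes Newton steps at both levels, evaluates no third derivatives, and also certifies a second-order condition. Its analysis rests on a self-concordance property that the PL condition forces along the solution set. The lower bound holds already for strongly convex lower levels. Nonuniqueness therefore costs Newton-type methods essentially nothing.

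## 1 Introduction

In a bilevel problem, the solutions of one optimization problem form the feasible set of another. Hyperparameter tuning, data reweighting and meta-learning all have this form. We study the optimistic formulation
$$\min_{x\in\mathbb R^m,\ y\in Y^*(x)} f(x,y),\qquad Y^*(x):=\arg\min_{y\in\mathbb R^n}g(x,y), \tag{1}$$
with upper-level (UL) objective $f$ and lower-level (LL) objective $g$.

If $g(x,\cdot)$ is strongly convex, the LL solution $y^*(x)$ is unique and $\Phi(x)=f(x,y^*(x))$ is smooth (Ghadimi and Wang, 2018). Second-order methods then reach the rate $\epsilon^{-3/2}$ of cubic regularization (Nesterov and Polyak, 2006), up to logarithms (Bi et al., 2026; Yang et al., 2026). Chen et al. (2026) prove condition-number lower bounds for gradient and Hessian-vector-product methods. Their lower levels are quadratic, so one full Hessian evaluation reveals them.

The standard substitute for strong convexity is the PL condition. Under it, penalty methods need $\tilde O(\epsilon^{-3})$ gradients (Shen et al., 2023). This improves to $\tilde O(\epsilon^{-2})$ if $g+\sigma f$ is also PL for all small $\sigma$ (Chen et al., 2024). Masiha et al. (2026) select the best LL solution globally, at a cost exponential in the dimension of $Y^*(x)$.

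Another approach uses the equivalent problem
$$\min_{x,y}f(x,y)\quad\text{s.t.}\quad\nabla_2g(x,y)=0. \tag{2}$$
Abolfazli et al. (2025) reach its KKT points in $O(\epsilon^{-3})$ iterations under a regularity condition. GALET (Xiao et al., 2023) and Newton-based GALET (Dong et al., 2026) need $O(\epsilon^{-2})$ outer iterations, the latter with a factor $\kappa^4$. Both assume that the nonzero singular values of $\nabla^2_{22}g$ are bounded away from zero on the whole space.

### 1.1 Motivation and Contributions

Dong et al. (2026) ask whether Newton-type methods remain effective when LL solutions are not unique. Their analysis of Newton-based GALET leaves three obstacles.

First, their proof shows that the spectral gap forces the sets $Y^*(x)$ to be parallel affine subspaces. Curved solution sets are excluded.

Second, the multiplier residual is weighted by the singular LL Hessian, so it ignores movement within $Y^*(x)$. For $g=\frac12(y_1-x)^2$ and $f=\sqrt{1+x^2+y_2^2}$, every point $(0,0,y_2)$ has zero residual, although only the origin is a local solution.

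Third, the UL update is a gradient step. Newton-type UL updates under higher-order smoothness are left as an open direction. This leads to a quantitative form of their question:

> *How many Hessian evaluations are necessary and sufficient to reach a KKT point of a bilevel problem with a PL lower level?*

We answer it as follows.

1. We show that the PL condition bounds the third derivatives of $g$ by its Hessian along the solution set. As a result, the Hessian of the reduced objective is affine up to an error $O(\kappa\rho+\kappa^{5/2}\rho^2)$ at distance $\rho$.
2. We give a *probed Newton method* whose step length is limited only by this error. It finds a second-order KKT point with $O(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3})$ Hessian evaluations, up to a $\log\log$ factor. It needs no spectral gap.
3. We prove that every deterministic method needs both terms, even when the LL objective is strongly convex and only the first-order condition is requested.

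### 1.2 Notation

We write $z=(x,y)$ and identify $a\in\mathbb R^n$ with $(0,a)$. The symbols $\nabla_1,\nabla_2$ denote partial gradients, and $D^j$ is the $j$th total derivative. Norms are Euclidean or induced operator norms unless stated otherwise. The constants $c,C>0$, and those in $O(\cdot)$, are absolute and may change between occurrences. Residuals are not squared, so our $\epsilon$ is the square root of the one in Dong et al. (2026).

### 1.3 Organization

Section 2 develops the method. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Newton-Based Bilevel Optimization under the PL Condition

### 2.1 From KKT Residuals to a Reduced Objective

Let $G:=\nabla_2g$.

**Assumption 1.** For every $x$, the set $Y^*(x)$ is nonempty, and $\|G(x,y)\|^2\ge2\mu\,(g(x,y)-\min g(x,\cdot))$ for all $y$.

**Assumption 2.** We have $f\in C^3$ and $g\in C^4$, with $\|D^jf\|\le L$ and $\|D^jG\|\le L$ for $j=1,2,3$.

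Assumption 2 asks for one more derivative than the analysis of Newton-based GALET, as is usual for second-order UL updates. After dividing $f$ and $g$ by $L$, we take $L=1$, $\mu\le1$ and $\kappa=1/\mu$.

The feasible set of (1) is $\mathcal M:=\{G=0\}$, and the Lagrangian of (2) is $\mathcal L(z,u)=f(z)-\langle u,G(z)\rangle$. It is known that PL-type conditions make solution sets manifolds (Rebjock and Boumal, 2025; Masiha et al., 2026). Arbel and Mairal (2022) assume this structure directly. We need a quantitative version.

Fix $z\in\mathcal M$. Put $H=\nabla^2_{22}g(z)$, $\mathcal N=\operatorname{Range}H$ and $\mathcal T=\ker DG(z)$, and let $P$ be the orthogonal projector onto $\mathcal N$.

**Lemma 1.** *Under Assumptions 1 and 2, the nonzero singular values of $H$ and $DG(z)$ are at least $\mu$, and $\mathbb R^{m+n}=\mathcal T\oplus\mathcal N$. For $t\in\mathcal T$ with $\|t\|\le\mu/16$, the function $a\mapsto g(z+t+a)$ has a unique minimizer $\nu(t)$ on $\{a\in\mathcal N:\|a\|\le\mu/8\}$. The map $\nu$ is $C^3$, with $\|\nu(t)\|\le\kappa\|t\|^2$ and $\|D\nu(t)\|\le1/4$. The point $R(t):=z+t+\nu(t)$ lies in $\mathcal M$, and*
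$$\operatorname{Range}DR(t)=\ker DG(R(t))=\ker PDG(R(t)).$$

We call $F(t):=f(R(t))$ the *reduced objective*. Let $H_t=P\nabla^2_{22}g(R(t))|_{\mathcal N}$ and $u_t=H_t^{-1}P\nabla_2f(R(t))$. Then
$$D\nu=-H_t^{-1}PDG(R(t))|_{\mathcal T},\qquad \nabla F=DR^\top\nabla f,\qquad\nabla^2F=DR^\top\nabla^2_{zz}\mathcal L(R(t),u_t)\,DR. \tag{3}$$
For the last formula, note that $F=\mathcal L(R(\cdot),u)$ for every fixed $u$. Moreover, $D^2R$ takes values in $\mathcal N$, and $\nabla_z\mathcal L(R(t),u_t)\perp\mathcal N$.

The shared curvature emphasized by Dong et al. (2026) thus extends to the UL step: one restricted Hessian gives the LL correction, the multiplier and $D\nu$. The third derivative in $\nabla^2_{zz}\mathcal L$ costs one more Hessian, because
$$\big\|h^{-1}\big(\nabla^2g(z'+hu)-\nabla^2g(z')\big)-\langle u,D^2G(z')\rangle\big\|\le h\|u\|^2/2 \tag{4}$$
for all $z'$, $u\in\mathbb R^n$ and $h>0$.

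### 2.2 Curvature of the Reduced Objective

Bounding each factor in (3) by its norm gives a Lipschitz constant $O(\kappa^2)$ for $\nabla^2F$. Cubic regularization on manifolds (Agarwal et al., 2021) then leads to a bound of order $\kappa\epsilon^{-3/2}$. The next two lemmas allow a better one. On $\mathcal N$, define
$$|a|:=\sqrt{\kappa\,a^\top Ha}\ \ge\|a\|.$$

**Lemma 2.** *Under Assumptions 1 and 2, the tensor $Q=D^3g(z)$ satisfies, for $a_1,a_2,a_3\in\mathcal N$ and $t\in\mathcal T$,*
$$|Q[a_1,a_2,a_3]|\le C\mu^{1/2}|a_1||a_2||a_3|,\qquad|Q[a_1,a_2,t]|\le C\mu^{1/4}|a_1||a_2|\|t\|.$$

**Remark 1.** Estimates of this kind go back to Glaeser (1963) for nonnegative functions. Nesterov (2021) uses a version for convex functions to accelerate second-order methods. Here the PL inequality at nearby values of $x$ takes the place of convexity.

**Lemma 3.** *Under Assumptions 1 and 2, for $t\in\mathcal T$ with $\|t\|\le\mu/16$,*
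$$\big\|\nabla^2F(t)-\nabla^2F(0)-D^3F(0)[t]\big\|\le C\big(\kappa\|t\|+\kappa^{5/2}\|t\|^2\big).$$

### 2.3 The Probed Newton Method

For $0<\epsilon\le\kappa^{-1/2}$ and a small absolute constant $c_0$, set
$$\lambda:=\max\{(\kappa\epsilon)^{1/2},\ \kappa^{5/6}\epsilon^{2/3}\},\qquad r:=c_0\epsilon/\lambda. \tag{5}$$
Then $\kappa\epsilon\le\lambda$, so $r\le c_0\mu$. Also $\kappa r\le c_0\lambda$ and $\kappa^{5/2}r^2\le c_0^2\lambda$. On the ball of radius $r$, the error in Lemma 3 is therefore at most $\lambda/100$.

**Algorithm Design.** On this ball, $F$ is nearly a cubic polynomial. Its cubic term may be large, and a few Hessians do not determine it. But a cubic form is odd, so a large value in any direction gives descent in that direction or the opposite one.

Before each Newton step, we probe the cubic term along the step with one extra Hessian of $F$. If the term is small, the step is safe. If it is large, the probe supplies a better step. The idea of turning a failed test into progress comes from Carmon et al. (2017). Descent along a cubic term appears in Anandkumar and Ge (2016).

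Let $A=\nabla^2F(0)$. When $A\succeq-\lambda I$, define
$$B=r\sqrt\lambda\,(A+2\lambda I)^{-1/2},\qquad\psi(s)=\frac{F(Bs)+\lambda\|Bs\|^2-F(0)}{\lambda r^2},\qquad\tau=10^{-3}\sqrt{\frac{\lambda}{\|A+2\lambda I\|}} .$$
Since $\|B\|\le r$, the function $\psi$ is defined on the unit ball. A unit gradient step on $\psi$ is a regularized Newton step on $F$ with matrix $A+2\lambda I$.

**Algorithm 1: Probed Newton method**

*Input:* $z^0\in\mathcal M$, and $\lambda,r$ from (5). For $k=0,1,\dots$, form $R$, $F$ and $A$ at $z^k$ and do the following.

1. If $A$ has a unit eigenvector $v$ with eigenvalue below $-\lambda$, let $z^{k+1}$ be the better of $R(\pm rv)$ and go to the next $k$.
2. Otherwise set $s_0=0$. For $j=0,1,\dots$:
   - (a) Compute $b_j=\nabla\psi(s_j)$. If $\|b_j\|\le\tau$, **return** $R(Bs_j)$.
   - (b) Set $w_j=b_j/\|b_j\|$ and $\Lambda=\|\nabla^2\psi(w_j)-I\|$. Let $v$ be a unit eigenvector attaining this norm.
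   - (c) If $\Lambda\ge64(j+1)$, let $s$ minimize $\psi$ over the six points $\pm w_j/2$ and $\pm(w_j\pm v)/2$. Set $z^{k+1}=R(Bs)$ and go to the next $k$.
   - (d) If $j=0$ and $\|b_0\|>10^{-3}$, set $z^{k+1}=R(-10^{-3}Bw_0)$ and go to the next $k$.
   - (e) Set $s_{j+1}=s_j-b_j$.

The map $R$ is evaluated by LL Newton steps within $\mathcal N$, and the derivatives of $F$ by (3) and (4). The analysis accounts for the errors of these evaluations.

## 3 Complexity Analysis

An *oracle call* at $z$ returns the values, gradients and full Hessians of $f$ and $g$.

**Definition 1.** A point $z\in\mathcal M$ is an *$\epsilon$-KKT point* if $\|\nabla_z\mathcal L(z,u)\|\le\epsilon$ for some $u$. It is an *$(\epsilon,\delta)$-KKT point* if, for the same $u$, also $\nabla^2_{zz}\mathcal L(z,u)\succeq-\delta I$ on $\ker DG(z)$. A method *finds* such a point if its output is within distance $\epsilon/\kappa$ of one.

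By Lemma 1 and (3), every local minimizer of $f$ on $\mathcal M$ is a $(0,0)$-KKT point. The residual is unweighted, so it detects descent within $Y^*(x)$. Like the hypergradient criterion, it is measured at an exact LL solution.

### 3.1 Convergence Analysis of the Probed Newton Method

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\kappa^{-1/2}$, $z^0\in\mathcal M$ and $f(z^0)-\inf_{\mathcal M}f\le\Delta$. Then Algorithm 1 finds an $(\epsilon,5\lambda)$-KKT point, with a multiplier of norm at most $3\kappa$, using*
$$O\Big(\Big[\Delta\big(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3}\big)+\log\frac{4\kappa}\epsilon\Big]\log\log\frac{4\kappa}\epsilon\Big)$$
*oracle calls.*

The multiplier bound implies that the KKT residuals at the output itself are $O(\epsilon)$.

**Remark 2.** It is enough to start within distance $c(\epsilon/\kappa)^C$ of $\mathcal M$. From a point with bounded LL gap, gradient descent achieves this at a one-time cost of $O(\kappa\log(4\kappa/\epsilon))$ gradients.

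### 3.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\epsilon\le c\kappa^{-1/2}$. For every deterministic method, there is an instance satisfying the hypotheses of Theorem 1, with $\Delta=1$ and $g(x,\cdot)$ $\mu$-strongly convex, on which the method needs at least*
$$c\big(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3}\big)$$
*oracle calls to find an $\epsilon$-KKT point.*

The first term follows from the single-level bound of Carmon et al. (2020). The second dominates when $\epsilon\ge\kappa^{-2}$ and requires a new construction. A Hessian reveals only one slice of the third derivative of $g$. We hide a chain in this tensor, and the LL problem amplifies it into a quartic with coefficient $\kappa^{5/2}$, the size allowed by Lemma 3.

One such chain has length of order $\kappa^{1/3}\epsilon^{-4/3}$, but it lowers $f$ by only $O(\kappa^{-1/2})$. We connect about $\sqrt\kappa$ chains in series without creating a stationary point before the last one is reached.

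Table 1 compares these bounds with earlier ones.

| Method | LL condition | Guarantee | Cost |
|---|---|---|---|
| GALET | PL and spectral gap | Hessian-weighted residual | $O(\kappa^6\epsilon^{-2})$ outer iterations |
| Newton-based GALET | Spectral gap | Hessian-weighted residual | $O(\kappa^4\epsilon^{-2})$ outer iterations |
| Bi et al.; Yang et al. | Strongly convex | Second-order point of $\Phi$ | $\tilde O(\epsilon^{-3/2})$ for fixed $\kappa$ |
| **Theorem 1** | PL | Second-order KKT point | $\tilde O(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3})$ calls |
| **Theorem 2** | Strongly convex | KKT point | $\Omega(\kappa^{1/2}\epsilon^{-3/2}+\kappa^{5/6}\epsilon^{-4/3})$ calls |

*Table 1. The first two rows are from Dong et al. (2026). Those methods assume one derivative fewer and use only Hessian-vector products.*

## 4 Concluding Remarks

Theorems 1 and 2 determine the deterministic Hessian complexity of PL bilevel optimization, in both $\kappa$ and $\epsilon$, up to a $\log\log$ factor. The answer is the same for a curved manifold of LL solutions as for a unique one.

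The results do not cover the low-accuracy range $\epsilon\gg\kappa^{-1/2}$. The lower bound is proved for deterministic methods in high dimension, and for the feasibility requirement of Definition 1. We count oracle calls and not the accompanying dense linear algebra. The optimal number of Hessian-vector products under Assumption 2 is a separate question.

## Appendix A. Proofs of the Lemmas and Theorems

### A.1 Geometry of the Feasible Set

**Proof of Lemma 1.** We have $H\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\omega>0$ gives $\omega^2\ge\mu\omega$, so $\omega\ge\mu$. For now, define $\mathcal T:=\ker PDG(z)$. This is a complement of $\mathcal N$, because $H$ is invertible on $\mathcal N$.

On the stated ball, $a\mapsto g(z+t+a)$ is $(3\mu/4)$-strongly convex. Its gradient at $0$ is $PG(z+t)$, of norm at most $\|t\|^2/2$. Hence $\|\nu(t)\|\le\kappa\|t\|^2\le\|t\|/16$. The minimizer is interior, so $PG(R(t))=0$. The implicit function theorem gives $\nu\in C^3$, the first formula in (3), and $\|D\nu\|\le4\kappa\|t\|\le1/4$.

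We claim that
$$\|z'-z\|\le\mu/4,\quad PG(z')=0,\quad\|G(z')\|\le\mu^2/4\quad\Longrightarrow\quad G(z')=0. \tag{6}$$
The PL condition implies $\operatorname{dist}(y,Y^*(x))\le\kappa\|G(x,y)\|$ (Karimi et al., 2016). So some $z''\in\mathcal M$ with the same $x$-component as $z'$ satisfies $\|z''-z'\|\le\kappa\|G(z')\|\le\mu/4$. On the segment between them, $\|(I-P)\nabla^2_{22}g\|\le\mu/2$. Therefore
$$\|G(z')\|=\|(I-P)(G(z')-G(z''))\|\le\tfrac12\|G(z')\|,$$
which proves (6).

The continuous function $\|G(R(t))\|$ vanishes at $0$ and, by (6), takes no value in $(0,\mu^2/4]$. So it vanishes identically. Differentiation gives
$$\operatorname{Range}DR(t)\subseteq\ker DG(R(t))\subseteq\ker PDG(R(t)).$$
The two outer spaces have dimension $\dim\mathcal T$, so all three coincide. At $t=0$, this yields $\mathcal T=\ker DG(z)$ and $\operatorname{Range}DG(z)=\mathcal N$. Finally, $DG(z)DG(z)^\top\succeq H^2$ gives the bound on the singular values of $DG(z)$. ∎

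**Proof of Lemma 2.** Take $a\in\mathcal N$ with $|a|\le\mu^{1/2}$ and $t\in\mathcal T$ with $\|t\|\le\mu^{3/4}$. Expanding $G$ to second order at $z$ gives
$$\begin{aligned}g(z+t+a)-g(z+t)&=\int_0^1\langle a,G(z+t+sa)\rangle\,ds\\&=\tfrac12a^\top Ha+\tfrac12Q[a,t,t]+\tfrac12Q[a,a,t]+\tfrac16Q[a,a,a]+O(\mu^2).\end{aligned}$$
The first two terms are also $O(\mu^2)$. By the PL inequality at $z+t$, the left side is at least
$$-\tfrac\kappa2\|G(z+t)\|^2\ge-\kappa\|t\|^4/8\ge-\mu^2/8.$$
Thus $\frac12Q[a,a,t]+\frac16Q[a,a,a]\ge-C\mu^2$. This expression is odd in $(a,t)$, so its absolute value is at most $C\mu^2$. Taking $t=0$ bounds $|Q[a,a,a]|$ by $C\mu^2$, and the same bound for $|Q[a,a,t]|$ follows. Rescaling and polarization complete the proof. ∎

**Proof of Lemma 3.** Let $\rho=\|t\|$ and $\omega=\kappa\rho+\kappa^{5/2}\rho^2$. Note that $\|R(t)-z\|\le2\rho$. We measure vectors of $\mathcal N$ in $|\cdot|$. We measure linear forms on $\mathcal N$ in the dual norm, which is at most the Euclidean norm. As maps from forms to vectors, $H^{-1}$ and $H_t^{-1}$ have norms at most $\kappa$ and $2\kappa$.

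Expanding $PG(R(t))=0$ gives $H\nu=O(\rho^2)$, so $|\nu|\le C\kappa\rho^2$. For any $\zeta\in\mathbb R^{m+n}$,
$$PDG(R(t))\zeta=PDG(z)\zeta+Q[\cdot,\zeta,t]+Q[\cdot,\zeta,\nu]+O(\rho^2\|\zeta\|). \tag{7}$$

First take $\zeta\in\mathcal N$. By Lemma 2, $H_t=H+Q[\cdot,\cdot,t]+O(\kappa^{1/2}\rho^2)$, and $H_t-H=O(\mu^{1/4}\rho)$. The resolvent identity gives
$$H_t^{-1}=H^{-1}-H^{-1}Q[\cdot,\cdot,t]H^{-1}+O(\kappa^{5/2}\rho^2),\qquad H_t^{-1}-H^{-1}=O(\kappa^{7/4}\rho).$$
Consequently,
$$u_t=u_0+(\text{linear in }t)+O(\omega),\qquad|u_t|\le2\kappa,\qquad|u_t-u_0|\le C\kappa^{7/4}\rho. \tag{8}$$

Next take a unit vector $\zeta=v\in\mathcal T$ in (7), and put $\nu'=D\nu(t)v$. By Lemma 2, $Q[\cdot,v,\nu]=O(\kappa^{3/4}\rho^2)$. Hence
$$\nu'=-H^{-1}Q[\cdot,v,t]+O(\kappa^{7/4}\rho^2),\qquad|\nu'|\le4\kappa\rho\le1/4. \tag{9}$$

In (3), replacing the derivatives of $f$ and $G$ at $R(t)$ by those at $z$ costs $O(\kappa\rho)$. Therefore
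$$\nabla^2F(t)[v,v]=\nabla^2f(z)[v,v]-Q[u_t,v,v]-2Q[u_t,\nu',v]-Q[u_t,\nu',\nu']+O(\kappa\rho).$$
We treat the three $Q$-terms in turn.

- By (8), the first equals $Q[u_0,v,v]$ plus a term linear in $t$, up to $O(\omega)$.
- By (8), (9) and Lemma 2, the second is linear in $t$ up to $C\mu^{1/4}(\kappa^{7/4}\rho\cdot\kappa\rho+\kappa\cdot\kappa^{7/4}\rho^2)=O(\kappa^{5/2}\rho^2)$.
- By Lemma 2, the third has size at most $C\mu^{1/2}\kappa(\kappa\rho)^2=O(\kappa^{5/2}\rho^2)$.

Thus $\nabla^2F(t)=\nabla^2F(0)+S'[t]+O(\omega)$ for some linear map $S'$. Since $F\in C^3$, letting $t\to0$ shows $\|S'-D^3F(0)\|\le C\kappa$. We may therefore replace $S'$ by $D^3F(0)$. ∎

### A.2 Convergence Analysis of the Probed Newton Method

**Lemma 4.** *Let $\eta\le c\kappa^{-5}$, and suppose a point $\tilde z$ within $\eta$ of $z\in\mathcal M$ is known. There is an orthonormal basis of $\mathcal T$ with the following property. Given the coordinates of $t$, with $\|t\|\le\mu/16$, one can compute with $O(\log\log(1/\eta))$ oracle calls:*

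- *$F(t)$, $\nabla F(t)$ and $\nabla^2F(t)$ up to an error $C\kappa^5\eta$;*
- *a point within $\eta$ of some $z^+\in\mathcal M$ with $\|z^+-R(t)\|\le C\kappa^2\eta$.*

**Proof.** A call at $\tilde z$ gives $H$ and $DG(z)$ up to $\eta$. Threshold their singular values at $\mu/2$. By Lemma 1 and the perturbation bound of Wedin (1972), the resulting spaces $\tilde{\mathcal N},\tilde{\mathcal T}$ have orthonormal bases within $C\kappa\eta$ of orthonormal bases of $\mathcal N,\mathcal T$. Let $\tilde t\in\tilde{\mathcal T}$ have the same coordinates as $t$.

Consider $a\mapsto g(\tilde z+\tilde t+a)$ on the ball of radius $\mu/8$ in $\tilde{\mathcal N}$. In coordinates, its gradient and Hessian are within $C\kappa\eta$ of those in Lemma 1. So it is $(\mu/2)$-strongly convex, and its minimizer gives a point $z^+$ within $C\kappa^2\eta$ of $R(t)$. Newton's method from $a=0$ has errors $e_0\le\mu/128$ and $e_{i+1}\le\kappa e_i^2$. It reaches error $\eta$ in $O(\log\log(1/\eta))$ steps.

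The proof of (6) remains valid with the projector onto $\tilde{\mathcal N}$, since $\mu/2+C\kappa\eta<\mu$. Hence $z^+\in\mathcal M$.

Finally, evaluate (3) at the last Newton iterate, using (4) with $h=\eta$. The inputs have error $C\kappa^2\eta$, and $\|H_t^{-1}\|\le2\kappa$. So $u_t$, $D\nu$ and $\nabla^2_{zz}\mathcal L$ have error $C\kappa^4\eta$. Since $\|\nabla^2_{zz}\mathcal L\|\le3\kappa$, the stated accuracy follows. ∎

**Proof of Theorem 1.** By (3), $\|A\|\le C\kappa$, so $\tau\ge c\sqrt{\epsilon/\kappa}$. Apply Lemma 4 with $\eta=c(\epsilon/\kappa)^C$, chosen so small that:

- $A$ has error at most $\lambda/100$;
- values of $F$ have error at most $10^{-9}\lambda r^2$, and replacing $R(t)$ by $z^+$ changes $f$ by at most this amount;
- values, gradients and Hessians of $\psi$ have error at most $10^{-6}\tau$;
- each computed point is within $\epsilon/\kappa$ of $R(t)$.

We take $z^+$ as the next exact iterate, so errors do not accumulate. Below, $A$, $b_j$ and $\Lambda$ denote computed quantities.

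*Negative curvature.* In step 1, the linear and cubic terms cancel in the average of $F(\pm rv)$. By Lemma 3, this average is at most $F(0)-0.49\lambda r^2$. So $f$ decreases by at least $\lambda r^2/3$.

*The cubic model.* In step 2, put $S=D^3\psi(0)$. Lemma 3 and $A+2\lambda I\succeq\lambda I$ give, for $\|s\|\le1$,
$$\|\nabla^2\psi(s)-I-S[s]\|\le0.02. \tag{10}$$
Integrating twice, we obtain
$$\psi(s)\le o(s)+0.51\|s\|^2,\qquad o(s):=\langle\nabla\psi(0),s\rangle+\tfrac16S[s,s,s]. \tag{11}$$

*A large probe.* In step 2(c), write $w=w_j$. By (10), $|S[w,v,v]|\ge\Lambda-1$. We also have
$$o\big(\tfrac{w+v}2\big)+o\big(\tfrac{w-v}2\big)-2\,o\big(\tfrac w2\big)=\tfrac18S[w,v,v].$$
Since $o$ is odd, one of the six trial points has $\psi\le0.51-(\Lambda-1)/32$. The selected point therefore has $\psi\le-(j+1)$.

*A large gradient.* Whenever step 2(c) is not taken, (10) gives
$$\|S[w_j]\|\le65(j+1). \tag{12}$$
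In step 2(d), (11) and (12) then yield $\psi(-10^{-3}w_0)\le-0.4\cdot10^{-6}$.

*Newton steps.* Otherwise $\|b_0\|\le10^{-3}$. We show by induction that $\|b_j\|\le2^{-j}10^{-3}$. On the segment $[s_j,s_{j+1}]$, (12) and the induction hypothesis give
$$\|S[s]\|\le\sum_{i\le j}65(i+1)2^{-i}10^{-3}\le0.26.$$
So $\|\nabla^2\psi-I\|\le0.28$ there. Since $\|b_j\|>\tau$, it follows that
$$\|b_{j+1}\|\le0.28\|b_j\|+2\cdot10^{-6}\tau\le\|b_j\|/2.$$
The inner loop therefore ends within $O(\log(4\kappa/\epsilon))$ steps.

*Counting calls.* We have $F(Bs)-F(0)\le\lambda r^2\psi(s)$. A nonfinal iteration that ends at inner index $j$ thus lowers $f$ by at least $c(j+1)\epsilon^2/\lambda$. It uses $O(j+1)$ evaluations. The same holds for step 1 with $j=0$. The total number of evaluations is $O(\Delta\lambda/\epsilon^2+\log(4\kappa/\epsilon))$, and Lemma 4 gives the stated number of calls.

*The output.* At termination, let $t=Bs_j$. Then $\|\nabla\psi(s_j)\|\le2\tau$ and $\nabla^2\psi(s_j)\succeq0$. Hence
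$$\|\nabla F(t)\|\le3\lambda r=3c_0\epsilon,\qquad\nabla^2F(t)\succeq-2\lambda I.$$
By Lemma 1, there is $u\in\mathcal N$ such that $\nabla_z\mathcal L(R(t),u)$ is the orthogonal projection of $\nabla f$ onto $\operatorname{Range}DR(t)$. Since $\|DR(t)v\|\ge\frac34\|v\|$, this projection has norm at most $4c_0\epsilon\le\epsilon$.

Moreover, $H_t(u_t-u)=P\nabla_2\mathcal L(R(t),u)$. Thus $\|u-u_t\|\le8c_0\kappa\epsilon\le\min\{\lambda,\kappa\}$, and $\|u\|\le3\kappa$. By (3), on $\ker DG(R(t))$ we have
$$\nabla^2_{zz}\mathcal L(R(t),u)\succeq-\big(\tfrac{32}9+1\big)\lambda I\succeq-5\lambda I.\qquad∎$$

### A.3 The Lower Bound

We prove the two terms of Theorem 2 separately. It suffices to construct instances with derivative bounds $C$, strong convexity modulus $\mu/2$ and initial gap at most $1$. Dividing $f$ and $g$ by $C$ then changes $\kappa$ and $\epsilon$ by absolute factors.

We use the standard resisting oracle (see Carmon et al., 2020). An instance depends on hidden orthonormal vectors in $\mathbb R^d$, arranged in groups $U_1,\dots,U_K$. Call a point *$k$-blind* if all its $\mathbb R^d$-components are orthogonal to $U_k,\dots,U_K$. Suppose that:

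- (R1) $z^0$ depends only on $U_1$.
- (R2) The answer at a $k$-blind point depends only on $U_1,\dots,U_k$.
- (R3) No $K$-blind point is within $\epsilon/\kappa$ of an $\epsilon$-KKT point.

Fix $U_1$. After the $k$th query, choose $U_{k+1}$ orthogonal to the earlier groups and to all components of the first $k$ queries. This is possible when $d$ is large. Counting the output as one more query, we see that at least $K-1$ calls are needed.

**The first term.** Carmon et al. (2020) construct a smooth function $\bar f_K:\mathbb R^K\to\mathbb R$ with the following properties:

- $\bar f_K(0)-\inf\bar f_K\le12K$ and $\|\nabla\bar f_K\|\le23\sqrt K$.
- Its second and third derivatives are bounded by $C$.
- If $|s_K|<1$, then $\|\nabla\bar f_K(s)\|>1$.
- If $|s_i|<1/2$ for all $i\ge k$, then near $s$ it depends only on the first $k$ coordinates.

Set $\ell=\sqrt{\epsilon\mu}$ and $K=\lfloor1/(24\epsilon\ell)\rfloor$. Let $U$ have the $K$ hidden vectors as columns, and define
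$$\Phi(x)=2\epsilon\ell\,\bar f_K(U^\top x/\ell),\qquad g=\tfrac\mu2y^2-\mu y\,\Phi(x),\qquad f=y.$$
Start at $(0,\Phi(0))$. The first three derivatives of $G=\mu(y-\Phi)$ are bounded by $C$, and the initial gap is at most $1$. The least KKT residual at a feasible point is $\|\nabla\Phi\|/\sqrt{1+\|\nabla\Phi\|^2}$. Since $\epsilon/\kappa<\ell$, conditions (R1)–(R3) hold, with $K\ge c\kappa^{1/2}\epsilon^{-3/2}$.

**The second term: blocks.** Let $N\ge\kappa$ be an even integer, to be chosen at the end. Set
$$E=\lfloor c\sqrt\kappa\rfloor,\qquad\ell=\mu^{3/4}N^{-1/4},\qquad\ell_1=\ell\sqrt N\ge\sqrt\mu,\qquad\beta=10^{-4}.$$
Write $x=\ell(\xi^1,\dots,\xi^E)$ with $\xi^e\in\mathbb R^d$. Block $e$ has hidden vectors $a^e_1,\dots,a^e_N$. Omitting the block index, put
$$\xi_i=\langle a_i,\xi\rangle,\qquad\mathcal I=\{N/2+1,\dots,N\},\qquad\bar a=\sum_{i\in\mathcal I}a_i,\qquad p=\frac2N\sum_{i\in\mathcal I}\xi_i.$$

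Fix smooth nondecreasing functions $\Psi$ and $\Psi_0$ that rise from $0$ to $1$ on $[0.2,0.3]$ and $[0.1,0.4]$, respectively, and are constant outside these intervals. Require $\Psi_0'\ge1$ on $[0.2,0.3]$. Define
$$\gamma_0=1,\qquad\gamma_e=\Psi(p_e),\qquad\chi_e=\gamma_{e-1}(1-\gamma_e).$$
We refer to $\gamma_e$, $\chi_e$ and $\Psi_0(p_e)$ as *gates*.

Fix a smooth even convex function $\varphi$ that equals $s^2$ on $[-1,1]$. Require $\varphi''$ to be compactly supported and nonincreasing on $[0,\infty)$. Then $\phi(s):=\ell^{-2}\varphi(\ell s)$ satisfies
$$|s\phi'(s)|\le2\phi(s),\qquad|\phi'(s)|\le2|s|,\qquad|s|\le\phi(s)/4+4. \tag{13}$$
In block $e$, define
$$w=\sum_{i=1}^N\phi(\xi_i)a_i,\qquad w'=\gamma_{e-1}a_1+\sum_{i=2}^N\phi(\xi_{i-1})a_i,\qquad\rho^2=\frac{\|\xi\|^2+\|w\|^2}N, \tag{14}$$
$$V=\frac1N\Big(\tfrac14\|w\|^2-\tfrac13\langle w,\xi\rangle-\beta\langle w',\xi\rangle+\tfrac\beta2\|\xi\|^2\Big).$$
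By (13), $\frac\beta2\rho^2-C\le V\le C(1+\rho^2)$.

If $\rho\le\kappa^{3/2}$, then $\phi(\xi_i)\le\ell^{-2}$, so $\phi(\xi_i)=\xi_i^2$. With $\xi_0^2:=\gamma_{e-1}$ and $\xi_{N+1}:=0$, we then have
$$N\partial_iV=\xi_i^3-\xi_i^2-\beta\xi_{i-1}^2-2\beta\xi_i\xi_{i+1}+\beta\xi_i. \tag{15}$$
The term $\xi_i^2(\xi_i-1)$ is borrowed from the chain of Carmon et al. (2021).

Define the *outward direction* by $v=\xi-p\bar a$ if $|p|\le1$, and by $v=\xi$ otherwise. Every gate has derivative zero along $v$. Moreover,
$$D(\rho^2)v\ge\rho^2-1,\qquad\text{and}\qquad DV\,v\ge\beta\rho^2-C\quad\text{if }\rho\le\kappa^{3/2}. \tag{16}$$
The first inequality holds because $\rho^2$ is convex in $\xi$ and is at most $1$ at $\xi-v$. The second follows from (15) and Young's inequality, since $\sum_i\xi_i^4$ absorbs the terms of degree at most three.

Fix an absolute constant $\rho_1\ge2$ such that $\beta\rho_1^2\ge C$ in (16). Choose a smooth nondecreasing function $\sigma\ge1$ whose derivative has compact support and equals $1$ on the values of $V$ with $\rho\le\rho_1$. By the lower bound on $V$, we have $\sigma(V)=\sigma(\infty)$ once $\rho$ exceeds another absolute constant.

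Now regard $N^{-1/2}(\xi,w,w')$ as independent variables. Multiply $\sigma(V)-\sigma(\infty)$ by a smooth radial cutoff of sufficiently large absolute radius, and add $\sigma(\infty)$ back. The resulting function $M$ has values in $[1,C]$ and bounded derivatives. It does not involve the hidden vectors, and it equals $\sigma(V)$ whenever (14) holds.

**The second term: the bilevel instance.** Define
$$q=\big(N^{-1/2}(\xi^e,w^e,w'^e),\,\chi_e\big)_{e\le E},\qquad\bar q=\big(N^{-1/2}(\xi^e,w^e)\big)_{e\le E}.$$
Let $M_e$ be $M$ evaluated on block $e$. For an absolute constant $b$, fixed in Lemma 5, set
$$\Sigma(q)=\sum_e\Psi(\chi_e)M_e,\qquad\Pi=b\sum_e\Psi_0(p_e),\qquad\hat\Phi=\sqrt{1+\Sigma(q)}+\sqrt{\kappa+\|\bar q\|^2}-\Pi.$$

As a function of an independent variable $q$, $\Sigma$ is nonnegative and block separable. Its derivatives of orders $2$ to $4$ are bounded by $C$, and hence $\|D\Sigma\|\le C\sqrt\Sigma$. In particular, both square roots in $\hat\Phi$ are $C$-Lipschitz in $q$.

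The function $h(q,q_0)=\sqrt{1+q_0^2+\Sigma(q)}$ satisfies $\|Dh\|\le C$ and $\|D^jh\|\le C/h$ for $j=2,3,4$. Therefore, for a small absolute constant $\theta>0$,
$$\Gamma^*(q,q_0):=\tfrac12(\|q\|^2+q_0^2)+\theta q_0h(q,q_0)$$
has Hessian between $I/2$ and $2I$, and bounded third and fourth derivatives. By the inverse function theorem, so does its convex conjugate $\Gamma$. Note that $\partial_{q_0}\Gamma^*(q,0)=\theta\sqrt{1+\Sigma(q)}$.

Let $y=(y_1,y_2,y_3)$, and write $y_{1,0}$ for the coordinate of $y_1$ that corresponds to $q_0$. Set
$$g=\mu^2\,\Gamma(y_1/\sqrt\mu)+\tfrac\mu2(\|y_2\|^2+y_3^2)-\mu^{3/2}\big(\langle y_1,(q,0)\rangle+\langle y_2,\bar q\rangle+y_3\Pi\big),$$
$$f=\theta^{-1}y_{1,0}+\sqrt{1+\|y_2\|^2}-y_3.$$
Then $g(x,\cdot)$ is $(\mu/2)$-strongly convex, and
$$y^*(x)=\sqrt\mu\,\big(\nabla\Gamma^*(q,0),\ \bar q,\ \Pi\big),\qquad f(x,y^*(x))=\sqrt\mu\,\hat\Phi. \tag{17}$$
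From $z^0=(0,y^*(0))$, the gap is at most $\sqrt\mu\,(C+bE)$. This is at most $1$ if the constant in $E$ is small and $\kappa_0$ is large.

The derivatives of $f$ are bounded by $C$. The first three derivatives of $G$ are also bounded by $C$, for the following reasons.

- The $j$th derivative of $\mu^2\Gamma(y_1/\sqrt\mu)$ is $O(\mu^{2-j/2})$ for $j=2,3,4$.
- We have $\mu^{3/2}N^{-1/2}\phi(\xi_i^e)=\varphi(\langle a_i^e,x^e\rangle)$, and these functions multiply orthonormal vectors.
- The linear parts of $q$ have derivative $1/\ell_1$ in $x$.
- Each gate involves at most two adjacent blocks and has $j$th derivative $O(\ell_1^{-j})$ in $x$. The same bound holds for the vector of gates, and for $\Pi$ when $j\ge2$. Also $\|D_x\Pi\|\le C\sqrt E/\ell_1$.

The last two items are multiplied by $\mu^{3/2}$, and $\ell_1\ge\sqrt\mu$.

**Lemma 5.** *If $b$ and $\kappa_0$ are large enough and $p_E<0.2$, then some direction $v\ne0$ in the variables $\xi$ satisfies $|D\hat\Phi\,v|\ge cN^{-1/2}\|Dq\,v\|$.*

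**Proof.** *Case 1: some $\rho_e$ exceeds $\rho_1$.* Take the block with the largest $\rho$, and let $v$ be its outward direction. The gates do not change along $v$. By (16), $\sigma'(V)\,DV\,v\ge0$, and so
$$D\hat\Phi\,v\ge\frac{\rho^2-1}{2\sqrt{\kappa+E\rho^2}}\ge\frac{c\rho}{\sqrt\kappa}.$$
By (13), $\|Dq\,v\|\le C\rho$. The claim follows from $N\ge\kappa$.

*Case 2: all $\rho_e\le\rho_1$, and some $p_e\in[0.2,0.3]$.* Take $v=\bar a$ in that block. Then $\|Dq\,v\|\le C$, so the two square roots have derivative at most $C$ in absolute value. This bound does not depend on $b$. Since $D\Pi\,v\ge b$, a large $b$ gives $|D\hat\Phi\,v|\ge1$.

*Case 3: all $\rho_e\le\rho_1$, and no $p_e$ lies in $[0.2,0.3]$.* Every $\gamma_e$ is locally constant with value $0$ or $1$. As $\gamma_0=1$ and $\gamma_E=0$, the set $\mathcal A=\{e:\chi_e=1\}$ is nonempty. Put
$$\alpha=\frac1{2\sqrt{1+\Sigma}}\ge c|\mathcal A|^{-1/2}.$$
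In a block of $\mathcal A$, we have $\xi_0^2=1$, $p<0.2$ and $N\partial_i\hat\Phi=\alpha Z_i$, where
$$Z_i=\xi_i^3-\xi_i^2-\beta\xi_{i-1}^2-2\beta\xi_i\xi_{i+1}+\beta\xi_i+\vartheta(4\xi_i^3+2\xi_i)-b'\mathbf 1_{i\in\mathcal I}.$$
Here $b'\ge0$ and $0\le\vartheta\le\sqrt{(1+\Sigma)/\kappa}\le C\kappa^{-1/4}\le\beta$.

We claim that $|Z_i|>\frac\beta{20}(1+|\xi_i|)$ for some $i$. Suppose not, and let $X=\max_{1\le i\le N}|\xi_i|$. Since $p<0.2$, some $j\in\mathcal I$ has $\xi_j<1/2$.

If $X\ge2$, then every $i$ satisfies
$$|\xi_i^3-\xi_i^2-b'\mathbf 1_{i\in\mathcal I}|\le11\beta X^3.$$
At $i=j$, we have $\xi_j^3-\xi_j^2\le0$, so $b'\le11\beta X^3$. At an index attaining $X$, we then get $X^3/2\le22\beta X^3$, which is false.

If $X<2$, take the first $i\ge1$ with $\xi_i<1/2$. Then $\xi_{i-1}^2\ge1/4$, and
$$Z_i\le-\tfrac12\xi_i^2-\tfrac\beta4+23\beta|\xi_i|\le-\tfrac\beta4+\tfrac12(23\beta)^2<-\tfrac\beta5.$$
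This contradicts $|Z_i|\le3\beta/20$, and proves the claim.

In each block of $\mathcal A$, choose such an index and set $v^e=\operatorname{sign}(Z_i)\,a_i/(1+|\xi_i|)$. Set $v^e=0$ in the other blocks. Then
$$D\hat\Phi\,v\ge\frac{\alpha\beta|\mathcal A|}{20N}\ge\frac{c\sqrt{|\mathcal A|}}N,\qquad\|Dq\,v\|\le3\sqrt{|\mathcal A|/N}.\qquad∎$$

**Proof of Theorem 2.** The first term was established above. For the second, we verify (R1)–(R3).

A direction $v$ determines a tangent vector $\zeta\in\ker DG$ whose $x$-component is $\ell v$. We have $\ell\|v\|\le\ell_1\|Dq\,v\|$ and $|D\Pi\,v|\le|D\hat\Phi\,v|+C\|Dq\,v\|$. Together with (17), these give
$$Df\,\zeta=\sqrt\mu\,D\hat\Phi\,v,\qquad\|\zeta\|\le C\ell_1\big(\|Dq\,v\|+|D\hat\Phi\,v|\big).$$
By Lemma 5, at every feasible point with $p_E<0.2$, and for every multiplier,
$$\|\nabla_z\mathcal L\|\ge\frac{c\sqrt\mu}{\ell_1\sqrt N}=c\,\kappa^{1/4}N^{-3/4}.$$
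Choose $N$ to be the largest even integer for which this bound exceeds $\epsilon$. Then $N\ge c\kappa^{1/3}\epsilon^{-4/3}$. The requirement $N\ge\kappa$ holds if the constant in $\epsilon\le c\kappa^{-1/2}$ is small enough.

Order the hidden vectors block by block. In each block, let $a_1,\dots,a_{N/2}$ be singleton groups, followed by the group $\{a_i:i\in\mathcal I\}$. There are $K=E(N/2+1)$ groups.

Condition (R1) holds because $q$ at $x=0$ involves only $a^1_1$. A $K$-blind point has $p_E=0$. Any point within $\epsilon/\kappa$ of it has $|p_E|\le\sqrt2\,\epsilon\mu/\ell_1<0.2$, which gives (R3).

For (R2), note that $f$ and $\Gamma$ do not depend on the hidden vectors. These vectors enter $g$ in only two ways.

- They appear in terms $\phi(\xi_i)\langle y',a_i\rangle$ and $\phi(\xi_i)\langle y',a_{i+1}\rangle$, where $y'$ is an $\mathbb R^d$-component of $y$. If $a_i$ belongs to $U_k$ or a later group, such a term vanishes at a $k$-blind point together with its first two derivatives. Otherwise it involves only $U_1,\dots,U_k$.
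- They appear through the gates and the vectors $\gamma_ea^{e+1}_1$. If the last group of block $e$ is $U_k$ or later, then $p_e=0$, so $\gamma_e$ and $\Psi_0(p_e)$ vanish nearby. Otherwise $p_e$ and $a_1^{e+1}$ involve only $U_1,\dots,U_k$.

Hence at least $K-1\ge c\kappa^{5/6}\epsilon^{-4/3}$ calls are needed. Taking the harder of the two instances proves the theorem. ∎
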